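# The Carbon Copy onto Dirty Paper Channel with Arbitrarily Many Correlated States: Constant-Gap Approximation Is NP-Hard and Constant-Gap Tightness Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa showed that a Gaussian state known to the transmitter costs no rate. In the "carbon copy onto dirty paper" channel, a single-antenna transmitter sends one message to $M$ receivers, each disturbed by its own Gaussian state. Capacity is known to within a constant gap for several special state covariances, and Rini and Shamai left the general case open. We show that this case is intractable when both $M$ and the covariance are part of the input. First, for rational power and rational positive definite covariance, it is NP-hard to approximate capacity to within any constant, or any fixed polynomial in $M$. Second, for one-parameter families of such channels, no algorithm decides whether an explicit outer bound is attained to within a constant gap. Both results come from a construction that turns a finite group presentation into a covariance matrix. If the presentation is approximately satisfied by signed permutation matrices in which a marked generator is $-I$, pre-coding meets the outer bound to within $O(M)$ bits. If the marked generator is trivial in the group, every code loses a fixed fraction of the pre-log.

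**Index Terms.** Gel'fand-Pinsker problem; compound channel; carbon copying onto dirty paper; approximate capacity; undecidability.

---

A transmitter that knows the channel state in advance can code against it [1]. When the state and the noise are additive and Gaussian, Costa's "Writing on Dirty Paper" theorem [2] says that the state can be neutralized completely. The "Carbon Copy onto Dirty Paper" (CCDP) channel of Khisti, Erez, Lapidoth and Wornell [3] asks how much of this survives when one input must serve $M$ receivers with different states. The model is specified by a power $P$ and an $M\times M$ covariance matrix $\Sigma$.

Rini and Shamai [4] approximate its capacity to within 2.25 bits per channel use (bpcu) when all states have the same variance and the same pairwise correlation. Their stated goal is the channel with an arbitrary $\Sigma$. They observe that the optimization over coding strategies then appears intractable, and that a matching outer bound is hard to find.

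We prove that the difficulty lies in the capacity itself. With the number of receivers part of the input, approximating capacity to within a constant gap is NP-hard (Th. 4). Whether a given outer bound is tight to within a constant gap on a one-parameter family of channels is undecidable (Th. 3).

The channel offers little room for a reduction. It has one transmitter, one message, one hop and unit gains, and the states are Gaussian and memoryless. We show that the covariance can nevertheless force every near-optimal code to contain a prescribed configuration of points and lines. The points are approximate subgroups of the signal space, and the configuration encodes the relations of a group. The converse applies to all codes, with no linearity assumption.

Sec. I gives the model and Sec. II reviews earlier work and the tools we use. Sec. III builds a channel from a group presentation. Sec. IV finds its approximate capacity when the presentation is realizable, and Sec. V proves a smaller outer bound when the presentation collapses. Sec. VI derives the two main results and Sec. VII concludes. The main text explains the arguments, and the appendices contain the complete proofs.

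## I. Channel Model

Over $n$ channel uses, receiver $m$ of the CCDP channel observes
$$Y_m^n=X^n+S_m^n+Z_m^n,\qquad m\in[1\ldots M]. \tag{1}$$
The noises are iid $\mathcal N(0,1)$. The vector $(S_1,\ldots,S_M)$ is iid $\mathcal N(0,\Sigma)$ over time, and the state gain $c$ of [4] is absorbed in $\Sigma$. The message $W$ is uniform. Message, states and noises are mutually independent. The encoder knows $W$ and all the state sequences, and obeys $\mathbb E\|X^n\|^2\le nP$. Every receiver must decode $W$ with vanishing error probability. The capacity is denoted by $\mathcal C(P,\Sigma)$.

A function is the *approximate capacity* of a family of channels if its difference from $\mathcal C$ is bounded on that family. Logarithms are in base 2, and all constants implied by $O(\cdot)$ are absolute.

## II. Related Results

• **CCDP channel.** The first bounds are in [3], and scaled copies of one state are studied in [7]. Approximate capacity is obtained for equivalent states in [4], for scaled states with two receivers or with "strong fading" in [5], and for three independent states in [6]. The schemes in [4]–[6] combine superposition, binning and time-sharing. Our inner bound keeps the two-layer structure of [4]. Its second layer uses modulo pre-coding [16] and the idea of real interference alignment [17], which was applied to compound broadcast channels in [18], [19].

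• **Undecidability in information theory.** Li [8] proved that exact solvability in network coding is undecidable. Kühne and Yashfe [9] proved the same for entropic and almost multilinear representability of matroids, and Yashfe [10] for membership in the closed entropy cone. Unconditional information inequalities were recently shown to be undecidable [11], [12]. The recent preprint [13] proves that the capacity of Gaussian networks is uncomputable. That conclusion is stronger in kind than our Th. 3, but it concerns relay networks and interference channels. We know of no earlier hardness result for (1).

The closest methods are those of [9], [10]. From them we take the encoding of a presentation by a partial Dowling geometry [14] and the use of Kharlampovich's group. The device of a marked generator represented by $-I$ is as in Slofstra [15]. Our contributions are the realization of the geometry by a covariance matrix, and a converse whose loss is polynomial in the size of a derivation. This polynomial dependence is what gives NP-hardness.

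• **Entropy of sums.** For independent discrete $U,V,V'$ of finite entropy in an abelian group, we have $H(U+V)\ge H(U)$ and the Kaimanovich–Vershik inequality [20]
$$H(U+V+V')+H(V)\le H(U+V)+H(V+V'). \tag{2}$$
We also adapt, with proofs, Tao's entropic Balog–Szemerédi–Gowers argument [21] and the fact that homomorphisms contract the entropic Ruzsa distance [22]. Etkin and Ordentlich [23] used additive combinatorics in an earlier Gaussian converse.

• **Groups.** We use two published results.

**Fact A (van Kampen's lemma [24, Ch. V]).** Suppose a reduced word $w$ is, in the free group, a product of $F$ conjugates of cyclically reduced relators or their inverses. Then there is a finite connected plane graph with at most $F$ bounded faces, whose oriented edges are labelled by generators, such that the boundary of each bounded face reads a relator (from a suitable vertex and in a suitable direction) and the boundary of the outer face reads $w$.

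**Fact B (Kharlampovich [25]; see [9, Th. 2.12]).** There is a finitely presented solvable group $\langle\mathcal S_0\mid\mathcal R_0\rangle$ with undecidable word problem. Being solvable, it is sofic. Thus, if $w\ne1$ in this group and $\delta>0$, the free group on $\mathcal S_0$ acts on a finite set $\Omega$ so that each relator moves at most $\delta|\Omega|$ elements and $w$ fixes at most $\delta|\Omega|$ elements.

## III. The CCDP Channel of a Group Presentation

**Definition 1.** A *marked presentation* $\Pi$ consists of a finite set $\mathcal S$ of generators, a finite set $\mathcal R$ of reduced words called relators, and a marked generator $J\in\mathcal S$.

- $\Pi$ is *realizable* if for every $\delta>0$ there are $k\ge1$ and a homomorphism $\rho$ from the free group on $\mathcal S$ to the $k\times k$ signed permutation matrices, such that $\rho(J)=-I$ and each $\rho(r)$, $r\in\mathcal R$, agrees with $I$ in at least $(1-\delta)k$ rows.
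- $\Pi$ *collapses with area* $\alpha$ if, in the free group, $J$ is a product of at most $\alpha$ conjugates of relators or their inverses.

**Points and lines.** Let $\mathcal L$ be the subset of the free group formed by the identity $e$, the generators, all prefixes of relators (including the relators), and the inverses of these. Let $\mathcal T$ be the set of $(a,b,c)\in\mathcal L^3$ with $abc\in\mathcal R\cup\{e\}$.

The *points* are the symbols $o_i$ and $a_i$, for $a\in\mathcal L$ and $i\in\{1,2,3\}$, with subscripts read modulo 3. The *lines* are the triples
$$(o_i,o_{i+1},a_i),\qquad\text{and}\qquad(a_1,b_2,c_3)\ \text{ for }(a,b,c)\in\mathcal T. \tag{3}$$
The *bases* are the triples
$$(a_i,o_i,o_{i+2}),\qquad(a_i,o_{i+1},o_{i+2}),\qquad(J_1,e_1,e_2). \tag{4}$$
There are $t=6|\mathcal L|+1$ bases, and each point lies in at least two.

**Slots.** For an integer $N\ge2$ put
$$K=6t+3,\quad d=3t+1,\quad D=3d,\quad L=N^3,\quad\sigma=L^d=N^D, \tag{5}$$
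and define
$$\omega_0=1,\qquad\omega_j=10^j+L^{-j}\quad(1\le j<d).$$
We use $K$ *slots*, each with a real coefficient $\theta_i$. For $j\le t$, the slots $3j-2,3j-1,3j$ are labelled by the three points of the $j$th basis, and
$$\theta_{3j-2}=\omega_{2j-2},\qquad\theta_{3j-1}=\omega_{2j-1},\qquad\theta_{3j}=-\omega_{2j-2}-\omega_{2j-1}. \tag{6}$$
Two distinct slots with the same label are *twins*. The other $3t+3$ slots are unlabelled. They form $t+1$ groups of three, whose common coefficients are $\omega_{2t},\ldots,\omega_{3t}$ respectively.

**Receivers.** Receivers are indexed by vectors $q\in\mathbb Z^K$. Write $\mathbf 1_i$ for the unit vectors, $\theta_q=\sum_iq_i\theta_i$, and $\chi_q=\sum_{i\le3t}q_i$.

| Receiver | One for each | $q$ | $\chi_q$ |
|---|---|---|---|
| point | labelled slot $i$ | $\mathbf 1_i$ | 1 |
| filler | unlabelled slot $i$ | $\mathbf 1_i$ | 0 |
| twin | pair of twins $i,j$ | $\mathbf 1_i+\mathbf 1_j$ | 2 |
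| line | line $(p,p',p'')$ | $\mathbf 1_i+\mathbf 1_j-\mathbf 1_l-\mathbf 1_{l'}$ | 0 |

In the last row, $i$ and $j$ are the first slots labelled $p$ and $p'$, and $l,l'$ are the first two slots labelled $p''$. The number $M$ of receivers is at least $K$, is polynomial in the size of $\Pi$, and does not depend on $N$.

**Lemma 1.** (i) Every receiver has $\frac12\le|\theta_q|\le10^d$. (ii) For all real $\xi_0,\ldots,\xi_{d-1}$ there is $x\in[0,\sigma)$ such that, for each $j$, $\omega_jx$ is within distance 1 of $\xi_j$ modulo $L$.

*Proof:* See App. A. ∎

**States and power.** Let $G_0,\ldots,G_K$, and one variable $G'_q$ per receiver, be independent $\mathcal N(0,1)$. Put $\tilde S_i=\sigma(G_i+NG_0)$ for labelled slots and $\tilde S_i=\sigma G_i$ for unlabelled slots. Define
$$S_q=\theta_q^{-1}\sum_iq_i\tilde S_i+G'_q,\qquad P_N=4\sigma^2N^2. \tag{7}$$
With $Z'_q=G'_q+Z_q$, the outputs satisfy
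$$\theta_qY_q=\sum_iq_i(\theta_iX+\tilde S_i)+\theta_qZ'_q. \tag{8}$$
A receiver is *quiet* if $\chi_q=0$ and *loud* otherwise. Only loud receivers see the strong component $G_0$.

The covariance $\Sigma_N$ of the states is positive definite. Its entries are rational functions of $N$ over $\mathbb Q$. The pair $(P_N,\Sigma_N)$ can be computed in time polynomial in $\log N$ and the size of $\Pi$. We write $\mathcal C_N=\mathcal C(P_N,\Sigma_N)$.

## IV. The Channel of a Realizable Presentation

**Theorem 1. Approximate capacity for realizable presentations.**
There is an absolute constant $c_0\ge2$ such that, for every marked presentation and every $N\ge2$,
$$\mathcal C_N\le R^{\rm OUT}=2\log N+c_0M. \tag{9}$$
If the presentation is realizable, then for every $N\ge2$,
$$\mathcal C_N\ge R^{\rm IN}=2\log N-2M. \tag{10}$$

*Proof:* See App. B. ∎

The input is the sum of two layers. The strong layer treats the states as noise and delivers about $\log N$ bpcu to the quiet receivers. The weak layer is pre-coded against all the slots at once. By Lem. 1, a single real input controls $d$ residues modulo $L$ independently. Over a block of channel uses, the matrices $\rho(a)$ determine which combinations of these residues are cleared of the state. This layer delivers about $2\log N$ bpcu to the loud receivers and about $\log N$ to the quiet ones. A line receiver obtains its share because the corresponding relation holds.

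The outer bound compares the sum of the output entropies with their joint entropy, as in [3], [4], after conditioning on the strong layer.

## V. The Channel of a Collapsing Presentation

A code that approaches (9) is highly constrained. Given the message and the strong layer, the quantized slot signals $\theta_iX+\tilde S_i$ are nearly independent. Their sums along lines have small entropy, because the line receivers decode. Their sums along bases have large entropy, because (6) cancels the input and leaves pure state. The next lemma shows that these properties cannot all hold accurately when $J$ is trivial.

**Lemma 2.** Let $\Pi$ collapse with area $\alpha$. For each point $p$, let $V_p$ be a discrete random variable of finite entropy in a common abelian group, and let these variables be independent. Suppose that, for real $\beta,\kappa$ and $\eta\ge0$, and for all choices of signs,
$$\begin{aligned}
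|H(V_p)-\beta-\kappa|&\le\eta&&\text{for every point},\\
H(\pm V_p\pm V_{p'}\pm V_{p''})&\le\beta+2\kappa+\eta&&\text{for every line},\\
H(\pm V_p\pm V_{p'}\pm V_{p''})&\ge\beta+3\kappa-\eta&&\text{for every basis}.
\end{aligned} \tag{11}$$
Then $\kappa\le80M\alpha\eta$. The same holds if the independence and all the entropies are conditional on one further discrete random variable.

*Proof:* See App. C. ∎

The proof places an unknown at each of the $v$ vertices of a van Kampen diagram and a noisy difference on each edge. Counting along a spanning tree shows that the edges carry at most about $(v-1)\kappa$ bits about the unknowns. Counting from the boundary shows that they carry at least about $v\kappa$ bits.

**Theorem 2. Outer bound for collapsing presentations.**
The constant $c_0$ can be chosen so that, if $\Pi$ collapses with area $\alpha$, then for every $N\ge2$,
$$\mathcal C_N\le\Big(2-\frac1{c_0M^4\alpha}\Big)\log N+c_0M. \tag{12}$$

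*Proof:* See App. D. ∎

Lem. 2 needs exactly independent variables, while a code supplies only nearly independent ones. The twin receivers bridge this difference. After further conditioning they force each slot signal to have small doubling, and the signals can then be replaced by independent copies.

## VI. The General CCDP Channel

We can now state the main results.

**Theorem 3. Undecidability of constant-gap tightness.**
No algorithm solves the following problem. The input is a number $M$ of receivers and a family $(P_N,\Sigma_N)_{N\ge2}$ of CCDP channels, with $\Sigma_N$ positive definite and all entries given as rational functions of $N$ over $\mathbb Q$. The task is to decide whether $2\log N$ is the approximate capacity of the family. This remains true under the promise that one of the following holds:

1. $|\mathcal C_N-2\log N|\le c_0M$ for all $N$;
2. $\limsup_{N\to\infty}\mathcal C_N/\log N<2$.

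*Proof:* See App. E. ∎

The two cases have different pre-logs, so allowing a larger gap, with any dependence on $M$, does not help.

Th. 3 concerns a whole family of channels. The next result concerns a single channel.

**Theorem 4. NP-hardness of approximating capacity.**
Fix $a\ge1$ and $0<\epsilon\le1$. Given $M$, a rational $P>0$ and a rational positive definite $M\times M$ matrix $\Sigma$, written in binary, it is NP-hard to compute $\mathcal C(P,\Sigma)$ to within
$$aM^a\big(\log(2+P)\big)^{1-\epsilon}\ \text{ bpcu}. \tag{13}$$
In particular, it is NP-hard to compute it to within any constant gap.

*Proof:* See App. F. ∎

Thus, unless $\mathsf P=\mathsf{NP}$, no expression that can be evaluated in polynomial time extends the result of [4] to all covariances. This includes bounds defined by efficiently solvable optimizations over power allocations and time-sharing ratios.

## VII. Conclusion

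The state covariance of the scalar CCDP channel can encode any finite group presentation. When the presentation is realizable, we obtain capacity to within $O(M)$ bpcu. When it collapses, the pre-log drops by an amount controlled by the area of the collapse. As a result, constant-gap approximation of capacity is NP-hard, and constant-gap tightness on one-parameter families is undecidable.

Both results use specially structured covariances, high power and an unbounded number of receivers. We do not prove hardness for a fixed $M$. We also do not prove that the capacity of an individual channel is uncomputable when unlimited running time is allowed.

## Appendix A. Proof of Lem. 1

(i) By construction, $\theta_q=\sum_jn_j\omega_j$ with integers $|n_j|\le2$. This gives the upper bound.

The $n_j$ are not all zero. This is clear for a filler. For any other receiver, (6) shows that they all vanish only if $q$ is constant on the three slots of each basis. That is impossible, since the support of $q$ has size 1, 2 or 4. Hence $\sum_jn_j10^j$ is a nonzero integer. It differs from $\theta_q$ by at most $2/(L-1)\le2/7$.

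(ii) Take $x=x_0+\sum_{i=1}^{d-1}u_iL^i$, where $x_0\in[0,L)$ is congruent to $\xi_0$ and $u_i\in\{0,\ldots,L-1\}$. Then $x\in[0,\sigma)$ and $\omega_0x\equiv\xi_0$. For $j\ge1$,
$$\omega_jx\equiv\omega_jx_0+\sum_{1\le i<j}u_iL^{i-j}+u_j\pmod L.$$
Choose $u_1,u_2,\ldots$ in turn to bring the right side within 1 of $\xi_j$. ∎

## Appendix B. Proof of Th. 1

### Capacity outer bound

Fix $N$ and an achievable rate $R$. Take a code so long that Fano's inequality gives $nR\le I(W;Y_q)+n$ for all $q$. We omit the superscript $n$ on sequences and put
$$\kappa=n\log N,\qquad\gamma=nd,\qquad\lambda=2\kappa-nR.$$
Call two random vectors *close* if their mean squared distance is at most $n2^{O(d)}$. We use two consequences of the Gaussian maximum entropy bound.

- **(E1)** If $U\in\mathbb Z^n$ and $\mathbb E\|U-\phi(T')\|^2\le nB^2$ with $B\ge1$, then $H(U|T')\le n\log B+O(n)$. To see this, add to $U$ an independent vector uniform on the unit cube. In particular, $H(U|T')=O(\gamma)$ if $U$ is close to a function of $T'$.
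- **(E2)** If $G\sim\mathcal N(0,I_n)$ is independent of $T'$, and $BG$ is close to a function of $(U,T')$, then $I(G;U|T')\ge n\log B-O(\gamma)$.

With floors taken coordinatewise, define
$$A_i=\lfloor\theta_iX+\tilde S_i\rfloor,\quad A_q=\sum_iq_iA_i,\quad T_X=\lfloor X/\sigma\rfloor,\quad T_0=\lfloor NG_0\rfloor.$$
Put $T=(W,T_X,T_0)$ and $\tau=H(T_X|W)$. All these variables are discrete and have finite entropy.

*Step 1: decoding.* By (8) and Lem. 1, each coordinate of $\theta_qY_q-A_q$ has root mean square at most $\sqrt2|\theta_q|+4\le10|\theta_q|$. Therefore
$$I(W;Y_q|A_q)\le h(\theta_qY_q-A_q)-h(\theta_qZ_q)=O(n),$$
and so $nR\le I(W;A_q)+O(n)$. The power constraint and (E1) give $H(A_q)\le(D+1)\kappa+O(\gamma)$. Hence
$$H(A_q|W)\le(D-1)\kappa+\lambda+O(\gamma). \tag{14}$$

*Step 2: the strong layer.* The vector $B_q=\lfloor A_q/\sigma\rfloor$ is close to $\theta_qT_X+\chi_qT_0$. By (E1),
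$$H(A_q|W)-H(A_q|T)\ge I(B_q;T|W)\ge H(B_q|W)-O(\gamma).$$
If $q$ is quiet, $T_X$ is close to $B_q/\theta_q$, so $H(B_q|W)\ge\tau-O(\gamma)$. If $q$ is loud, $NG_0$ is close to a function of $(B_q,T_X)$, so (E2) gives $H(B_q|W)+\tau\ge\kappa-O(\gamma)$. With (14), there is thus an absolute constant $c_1$ such that
$$H(A_q|T)\le\begin{cases}(D-1)\kappa+\lambda-\tau+c_1\gamma,&q\text{ quiet},\\(D-2)\kappa+\lambda+\tau+c_1\gamma,&q\text{ loud}.\end{cases} \tag{15}$$

*Step 3: entropy supplied by the states.* For any discrete $U$,
$$H(U|T)\ge H(U|W,T_0)-\tau\ge H(U|W,G_0)-\tau.$$
The input $X$ is close to $(A_1-\tilde S_1)/\theta_1$. Hence each $\sigma G_i$ with $i\ge2$ is close to a function of $(A_1,A_i,G_0,G_1)$. These $G_i$ are mutually independent and independent of $(W,G_0,G_1)$. Their mutual informations with $(A_1,\ldots,A_K)$, given $(W,G_0,G_1)$, therefore sum to at most $H(A_1,\ldots,A_K|W,G_0)$. By (E2),
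$$H(A_1,\ldots,A_K|T)\ge(K-1)D\kappa-\tau-O(K\gamma). \tag{16}$$

The coefficients of the three slots of a basis sum to zero. So $A_{3j-2}+A_{3j-1}+A_{3j}$ is close to $\sigma(G_{3j-2}+G_{3j-1}+G_{3j}+3NG_0)$. Again by (E2),
$$H(A_{3j-2}+A_{3j-1}+A_{3j}\,|\,T)\ge D\kappa-\tau-O(\gamma),\qquad j\le t. \tag{17}$$

*Step 4: summation.* Let $s_i\ge0$ be the slack in (15) for $q=\mathbf 1_i$, and let
$$\mathsf{TC}=\sum_{i\le K}H(A_i|T)-H(A_1,\ldots,A_K|T)\ge0.$$
Sum (15) over the $3t$ point receivers and the $3t+3$ fillers. Since $2\cdot3t+(3t+3)=D$,
$$\sum_{i\le K}\big(H(A_i|T)+s_i\big)=(K-1)D\kappa+K\lambda-3\tau+c_1K\gamma.$$
Subtracting (16) gives
$$\sum_{i\le K}s_i+\mathsf{TC}+2\tau\le K\lambda+O(K\gamma). \tag{18}$$
The left side is nonnegative, so $\lambda\ge-O(\gamma)$. Thus $R\le2\log N+O(d)$, which proves (9).

### Capacity inner bound

Fix $\delta\in(0,1)$, and take $k$ and $\rho$ from Def. 1. We code over blocks of $3k$ channel uses and write a block as $y=(y_1,y_2,y_3)$ with $y_i\in\mathbb R^k$. To each point we assign an integer $2k\times3k$ matrix of full row rank:
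$$E_{o_i}y=(y_{i+1},\,y_{i+2}),\qquad E_{a_i}y=(y_i+\rho(a)y_{i+1},\,y_{i+2}).$$
For a labelled slot $i$, let $E_i$ be the matrix of its label. For the three slots of an unlabelled group, let $E_iy$ be $y_1$, $y_2$ and $y_3$ respectively.

A row vector $(r_1,r_2,r_3)$ lies in the row space of $E_{o_i}$ exactly when $r_i=0$. It lies in that of $E_{a_i}$ exactly when $r_{i+1}=r_i\rho(a)$. It follows that the three row spaces of any basis in (4) have only the zero vector in common. For $(J_1,e_1,e_2)$ the conditions are $r_2=-r_1$, $r_2=r_1$ and $r_3=r_2$. This is where $\rho(J)=-I$ is used.

*Pre-coding.* A block is driven by a vector $X_{\rm SAN}\sim\mathcal N(0,\sigma^2N^2I_{3k})$ and by vectors $\mu_1,\ldots,\mu_K$. The vector $\mu_i$ has one entry for each row of $E_i$, uniform on $[0,L)$. All these entries are independent.

Introduce unknowns $\xi_0,\ldots,\xi_{d-1}\in\mathbb R^{3k}$. Let $\zeta_i$ be obtained from the definition of $\theta_i$ by replacing each $\omega_j$ with $\xi_j$. The encoder solves
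$$E_i\zeta_i=\mu_i-E_i(\theta_iX_{\rm SAN}+\tilde S_i),\qquad i\le K. \tag{19}$$
The system splits into one part for each unlabelled group and one for each basis. The part of an unlabelled group prescribes the three thirds of one $\xi_j$. The part of a basis $(p,p',p'')$ has the square matrix
$$\begin{pmatrix}E_p&0\\0&E_{p'}\\-E_{p''}&-E_{p''}\end{pmatrix}.$$
A nonzero left null vector would give a nonzero vector common to the three row spaces. So this matrix is invertible, and (19) has a unique solution.

Apply Lem. 1(ii) in each coordinate. This gives $X_{\rm PAS}\in[0,\sigma)^{3k}$ with $\theta_iX_{\rm PAS}\equiv\zeta_i+\varepsilon_i\pmod L$, where the entries of $\varepsilon_i$ have magnitude at most 2. The encoder sends $X=X_{\rm SAN}+X_{\rm PAS}$. Its power is at most $(\sigma N+\sigma)^2<P_N$, and
$$E_i(\theta_iX+\tilde S_i)\equiv\mu_i+E_i\varepsilon_i\pmod L. \tag{20}$$

This defines a memoryless channel from $(X_{\rm SAN},\mu)$ to each block output. By random coding and the independence of $X_{\rm SAN}$ and $\mu$,
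$$3k\,\mathcal C_N\ge\min_qI(X_{\rm SAN},\mu;Y_q)\ge\min_q\big[I(X_{\rm SAN};Y_q)+I(\mu;Y_q)\big]. \tag{21}$$

*The strong layer.* For a quiet receiver, each coordinate of $Y_q-X_{\rm SAN}$ has root mean square at most $\sigma+4\sigma+\sqrt2\le6\sigma$. Hence
$$I(X_{\rm SAN};Y_q)\ge3k\log(N/6). \tag{22}$$

*The pre-coded layer.* For each receiver we choose a matrix $\Psi_q$ of full row rank $k_q$. Each of its rows has at most three nonzero entries, all $\pm1$. For every slot $i$ in the support of $q$, it factors as $\Psi_q=F_iE_i$ with $F_i$ an integer matrix.

- For point, twin and filler receivers, take $\Psi_q=E_i$. Then $k_q$ is $2k$, $2k$ and $k$ respectively.
- For a line $(o_i,o_{i+1},a_i)$, take $\Psi_qy=y_{i+2}$. Then $k_q=k$.
- For a line $(a_1,b_2,c_3)$, take the rows of $y_1+\rho(a)y_2+\rho(ab)y_3$ at which $\rho(abc)$ agrees with $I$. Then $(1-\delta)k\le k_q\le k$.

In the last case the factorizations exist because, on the selected rows, the expression equals each of
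$$[y_1+\rho(a)y_2]+\rho(ab)y_3,\qquad\rho(a)[y_2+\rho(b)y_3]+y_1,\qquad\rho(ab)[y_3+\rho(c)y_1]+\rho(a)y_2.$$

By (8) and (20),
$$\Psi_q\theta_qY_q\equiv\sum_iq_iF_i\mu_i+\Psi_q\Big(\sum_iq_i\varepsilon_i+\theta_qZ'_q\Big)\pmod L.$$
Each $F_i$ is an integer matrix of full row rank, and the $\mu_i$ are independent. So the first term is uniform on $(\mathbb R/L\mathbb Z)^{k_q}$. Each coordinate of the second term has root mean square at most $3(8+\sqrt2\,10^d)\le10^{d+1}$, and reduction to $[-L/2,L/2)$ does not increase this. Given $Y_q$, the differential entropy of the first term is at most that of the reduced second term. Therefore
$$I(\mu;Y_q)\ge k_q\Big(\log L-\log\big(\sqrt{2\pi\mathrm e}\,10^{d+1}\big)\Big)\ge k_q(3\log N-4d-6). \tag{23}$$

### Gap between inner and outer bound

A loud receiver has $k_q=2k$. A quiet receiver has $(1-\delta)k\le k_q\le k$ and also benefits from (22). Substituting in (21) gives
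$$\mathcal C_N\ge(2-\delta)\log N-\tfrac83d-5.$$
The additive loss does not depend on $k$. We may therefore let $\delta\to0$ with $N$ fixed. Since $M\ge2d+1$ and $d\ge4$, this proves (10). ∎

## Appendix C. Proof of Lem. 2

All the entropy inequalities below are linear. They can be applied for each value of a conditioning variable and then averaged, so it suffices to treat the unconditional case.

**A triangulated diagram.** Regard the points $a_i$ as free generators, and the words $a_1b_2c_3$ with $(a,b,c)\in\mathcal T$ as relators. Write $u\sim_ju'$ if $uu'^{-1}$ is a product of at most $j$ conjugates of these relators or their inverses.

If $a,b,a',b'\in\mathcal L$ and $ab=a'b'\in\mathcal L$, then taking $c=(ab)^{-1}$ gives $a_1b_2\sim_2a'_1b'_2$. Put $\hat a=a_1e_1^{-1}$. When $a,b,ab\in\mathcal L$, we have $b_1e_2\sim_2e_1b_2$ and $a_1b_2\sim_2(ab)_1e_2$. Hence
$$\hat a\hat b=a_1(e_1^{-1}b_1)e_1^{-1}\ \sim_2\ a_1b_2e_2^{-1}e_1^{-1}\ \sim_2\ \widehat{ab}.$$
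In particular $\hat a^{-1}\sim_4\widehat{a^{-1}}$. For $r\in\mathcal R$ we also have $\hat r=(r_1e_2e_3)(e_1e_2e_3)^{-1}\sim_21$.

Let $\phi$ be the homomorphism of free groups with $\phi(g)=\hat g$ for $g\in\mathcal S$. A relator $r\in\mathcal R$ has length $\ell\le|\mathcal L|\le M$. Multiplying along its prefixes gives $\phi(r)\sim_{8\ell}\hat r\sim_21$. Since $\Pi$ collapses with area $\alpha$,
$$J_1e_1^{-1}=\phi(J)\sim_{10M\alpha}1.$$
Fact A now gives a plane graph with $F\le10M\alpha$ triangular bounded faces and outer boundary $J_1e_1^{-1}$.

For an edge labelled $a_i$, give type $i$ to its tail end and type $i+1$ to its head end. At every corner of every face, including the outer face, the two edge ends have the same type. All ends at a vertex therefore share a type, which we call the type of the vertex.

It follows that each triangle has three distinct vertices and three coherently oriented edges. The two outer edges run from the same vertex $u$ of type 1 to the same vertex $u'$ of type 2. There are $(3F+2)/2$ edges, so by Euler's formula there are $v=F/2+2$ vertices.

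**Pairs of points.** Suppose that $p,p',p''$ form a basis in some order, and that $p',p''$ lie on a common line. Apply (2) with $\pm V_{p'}$ as the shared variable. By (11), and since dropping an independent summand does not increase entropy,
$$H(\pm V_p\pm V_{p'})\ge\beta+2\kappa-3\eta. \tag{24}$$
This applies to $(p,p')=(a_i,o_i)$ and $(a_i,o_{i+1})$, with $p''=o_{i+2}$. It also applies to $(o_1,o_2)$ and $(J_1,e_1)$, with $p''=e_2$.

**Observations.** To each vertex $w$ of type $i$ attach a copy $x_w$ of $V_{o_i}$. To each edge $f$ labelled $p$ attach a copy $z_f$ of $V_p$. Take all the copies independent, and set
$$O_f=x_{{\rm tail}(f)}-x_{{\rm head}(f)}+z_f.$$
We bound $\mathcal I=I\big((x_w)_w;(O_f)_f\big)$ in two ways.

**Upper bound.** For any ordering of the edges,
$$\mathcal I=\sum_f\big[H(O_f\mid\text{earlier observations})-H(z_f)\big].$$
List first the $v-1$ edges of a spanning tree. By (11) for the lines $(o_i,o_{i+1},a_i)$, each contributes at most $\kappa+2\eta$.

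The duals of the other $F$ edges form a spanning tree of the dual graph. Root it at the outer face. List the bounded faces by decreasing depth, and for each face list the edge that separates it from its parent. When this edge is listed, the other two edges of the face have already appeared.

Let $O''$ be the new observation and $O,O'$ the two earlier ones, with label subscripts $i+2$, $i$ and $i+1$ respectively. The sum $\Lambda=O+O'$ is a signed sum of four independent variables, three of which correspond to a basis $(a_i,o_i,o_{i+2})$. Thus $H(\Lambda)\ge\beta+3\kappa-\eta$. In $O''+\Lambda$ the vertex variables cancel, leaving a sum along a line. The observation $O''$ is itself a signed sum along a line. Therefore
$$H(O''|O,O')\le H(O''|\Lambda)\le H(O'')+H(O''+\Lambda)-H(\Lambda)\le\beta+\kappa+3\eta.$$
Each such edge contributes at most $4\eta$, and so
$$\mathcal I\le(v-1)(\kappa+2\eta)+4F\eta. \tag{25}$$

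**Lower bound.** Let $f,f'$ be the two outer edges. Then $O_f-O_{f'}=z_f-z_{f'}$, so (24) gives
$$H(O_f,O_{f'})\ge H(z_f-z_{f'})+H(x_u-x_{u'})\ge2\beta+4\kappa-6\eta.$$
Hence $I(x_u,x_{u'};O_f,O_{f'})\ge2\kappa-8\eta$.

Order the vertices starting with $u,u'$, so that each later vertex $w$ is joined to an earlier one by some edge $g$. By (24),
$$I(x_w;O_g\mid\text{earlier vertex variables})=H(\pm x_w+z_g)-H(z_g)\ge\kappa-4\eta.$$
The chain rule now gives $\mathcal I\ge v(\kappa-4\eta)$. Comparing with (25),
$$\kappa\le(6v-2+4F)\eta=(7F+10)\eta\le80M\alpha\eta.\qquad∎$$

## Appendix D. Proof of Th. 2

Keep the notation of the outer bound in App. B, and put
$$\beta=(D-3)\kappa,\qquad\eta=K(\lambda^++\gamma),\qquad\lambda^+=\max\{\lambda,0\}.$$
By (18), the quantities $\tau$, $\mathsf{TC}$ and $s_i$ are all $O(\eta)$. From now on we use only the labelled slots, and write $\mathbf A=(A_1,\ldots,A_{3t})$. By (15) and (17),
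$$\begin{aligned}
H(A_i|T)&=\beta+\kappa+O(\eta),\\
H(A_i+A_j|T)&\le\beta+\kappa+O(\eta)&&\text{for twins }i,j,\\
H(A_q|T)&\le\beta+2\kappa+O(\eta)&&\text{for line receivers }q,\\
H(A_{3j-2}+A_{3j-1}+A_{3j}|T)&\ge\beta+3\kappa-O(\eta)&&\text{for }j\le t.
\end{aligned} \tag{26}$$
Moreover, $\mathsf{TC}$ bounds both $\sum_{i\le3t}H(A_i|T)-H(\mathbf A|T)$ and every $I(A_i;A_j|T)$ with $i\ne j$.

**Step 1: further conditioning.** Choose a twin $i'$ for each slot $i$. Given $(T,\mathbf A)$, draw variables $Q_i$ independently, with $Q_i$ following the conditional law of $A_{i'}$ given $(T,A_i)$. Thus $(T,A_i,Q_i)$ has the same law as $(T,A_i,A_{i'})$. With $Q=(T,Q_1,\ldots,Q_{3t})$,
$$I(\mathbf A;Q|T)\le\sum_iI(A_i;A_{i'}|T)=O(K\eta). \tag{27}$$
Replacing $T$ by $Q$ therefore lowers the conditional entropy of any function of $\mathbf A$ by at most $O(K\eta)$.

Given $Q$, let $\mathbf V=(V_1,\ldots,V_{3t})$ be independent of $\mathbf A$ and have independent components, with $V_i$ following the conditional law of $A_i$.

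**Step 2: small doubling.** Each of the pairs $(A_i,V_i)$ and $(A_i+Q_i,V_i+Q_i)$ determines $A_i-V_i$. Together they determine $(A_i,V_i,Q_i)$. Submodularity gives
$$H(A_i-V_i|T)+H(A_i,V_i,Q_i|T)\le H(A_i,V_i|T)+H(A_i+Q_i,V_i+Q_i|T).$$
Since $(V_i,Q)$ has the law of $(A_i,Q)$, the right side is at most
$$2H(A_i|T)+2H(A_i+A_{i'}|T)\le4(\beta+\kappa)+O(\eta).$$
On the other hand, (26) and (27) give
$$H(A_i,V_i,Q_i|T)\ge H(Q_i|T)+2H(A_i|Q)\ge3(\beta+\kappa)-O(K\eta).$$
Therefore
$$H(A_i-V_i|Q)\le H(A_i-V_i|T)\le\beta+\kappa+O(K\eta). \tag{28}$$

**Step 3: passage to independent variables.** For the rest of the proof, all entropies and independence statements are conditional on $Q$. Put $\eta'=K^2\eta$. Summing (28) gives
$$H(\mathbf A-\mathbf V)\le3t(\beta+\kappa)+O(\eta').$$
By (26), (27) and the bound on $\mathsf{TC}$,
$$H(\mathbf V)\ge H(\mathbf A)\ge3t(\beta+\kappa)-O(\eta').$$
As $\mathbf A$ and $\mathbf V$ are independent, both $I(\mathbf V;\mathbf A-\mathbf V)$ and $I(\mathbf A;\mathbf A-\mathbf V)$ are $O(\eta')$.

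For any $q\in\mathbb Z^{3t}$, put $V_q=\sum_iq_iV_i$. Data processing gives
$$\begin{aligned}
0\le H(A_q-V_q)-H(A_q)&=I(V_q;A_q-V_q)=O(\eta'),\\
0\le H(A_q-V_q)-H(V_q)&=I(A_q;A_q-V_q)=O(\eta').
\end{aligned}$$
Hence $H(V_q)=H(A_q)+O(\eta')$. All four statements in (26) thus hold for $\mathbf V$, conditionally on $Q$, with error $O(\eta')$.

**Step 4: signs and twins.** For independent $U,V,V'$, inequality (2) gives
$$H(U+V')\le H(U+V)+\big[H(V+V')-H(V)\big].$$
Let $V=\pm V_i$. If $V'$ is an independent copy of $\mp V_i$, the bracket is $O(\eta')$ by (28). If $V'$ is an independent copy of $\pm V_j$ for a twin $j$, it is $O(\eta')$ by Step 3. Both replacements can be reversed. So, up to $O(\eta')$, the entropy of a signed sum of three independent $V_i$ depends only on their labels.

For each point $p$, let $V_p$ be the variable of the first slot labelled $p$. For a line receiver, drop the fourth summand, which does not increase entropy. The hypotheses (11) then hold with error $O(\eta')$.

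**Step 5: conclusion.** Lem. 2 gives $\kappa=O(M\alpha\eta')$. Since $K\le M$, there is an absolute constant $c_2$ with
$$\lambda^+\ge\frac{\kappa}{c_2M^4\alpha}-\gamma.$$
App. B showed that $\lambda\ge-O(\gamma)$, so $\lambda\ge\lambda^+-O(\gamma)$. Substituting $\lambda=2\kappa-nR$ and dividing by $n$ proves (12). ∎

## Appendix E. Proof of Th. 3

Let $w$ be a word in the generators of the group in Fact B. Write $[g,h]=ghg^{-1}h^{-1}$. Form $\Pi_w$ from $\langle\mathcal S_0\mid\mathcal R_0\rangle$ by adding generators $u,v,J$ and the relations
$$[u,v]=J,\qquad[u,wvw^{-1}]=1.$$

**The case $w=1$.** The relations imply $J=1$, so $\Pi_w$ collapses with some finite area. By Th. 2, case 2 of the theorem holds.

**The case $w\ne1$.** Given $\delta>0$, take the action on $\Omega$ from Fact B. Consider the space with basis vectors indexed by $(z,f)\in\Omega\times\{\pm1\}^\Omega$. Set $\rho(J)=-I$, and let

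- $\rho(g)$ send $(z,f)$ to $(gz,f)$, for $g\in\mathcal S_0$;
- $\rho(u)$ send $(z,f)$ to $(z,f')$, where $f'$ is $f$ with its value at $z$ negated;
- $\rho(v)$ multiply the basis vector $(z,f)$ by $f(z)$.

The matrices $\rho(u)$ and $\rho(v)$ anticommute, so $[u,v]=J$ holds exactly. The matrix $\rho(wvw^{-1})$ multiplies $(z,f)$ by $f(w^{-1}z)$. It therefore commutes with $\rho(u)$ on all basis vectors with $w^{-1}z\ne z$.

Thus every relator fixes at least a fraction $1-\delta$ of the basis vectors. A signed permutation matrix that fixes a basis vector agrees with $I$ in the corresponding row. So $\Pi_w$ is realizable, and case 1 holds by Th. 1.

The family $(P_N,\Sigma_N)$ is computable from $w$. An algorithm that separated the two cases would therefore solve the word problem in Fact B. ∎

## Appendix F. Proof of Th. 4

Take a 3-CNF formula with $\nu$ variables and $m$ clauses. We use the generators $x_1,\ldots,x_\nu,f,u,v_0,v_1,J$. In addition, there is a generator $c_{j,y}$ for each clause $j$ and each assignment $y$ to the variables of that clause. For $y\in\{0,1\}^\nu$, the symbol $c_{j,y}$ refers to the restriction of $y$. Put
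$$C_y=c_{1,y}\cdots c_{m,y},\qquad\Phi_y=C_y^{-1}fC_y.$$
The relations are the following.

- **(R1)** $x_ic_{j,y}x_i^{-1}=c_{j,y\oplus\mathbf 1_i}$ and $[x_i,f]=1$.
- **(R2)** $fv_0f^{-1}=v_1$, and $[c_{j,y},v_0]=[c_{j,y},v_1]=1$ whenever $y$ satisfies clause $j$.
- **(R3)** $[u,x_i]=[u,\Phi_0]=[u,v_0]=1$ and $[u,v_1]=J$.

This presentation has polynomial size.

**Satisfiable formulas.** Let $y$ be a satisfying assignment. Put $g=\prod_{i:y_i=1}x_i$ and $h=g\Phi_0g^{-1}$. Then $h=\Phi_y$ follows from $O(\nu m)$ uses of (R1), and $\Phi_yv_0\Phi_y^{-1}=v_1$ follows from $O(m)$ uses of (R2). Also, $u$ commutes with $hv_0h^{-1}$ by $O(\nu)$ uses of (R3). Hence $J=[u,v_1]=1$, and the presentation collapses with area $\alpha=O(\nu m)$.

**Unsatisfiable formulas.** Let $\Omega=\{0,1\}^\nu\times\mathbb Z_{m+1}\times\{0,1\}$, with elements $(z,l,b)$. Define permutations of $\Omega$ as follows:

- $x_i$ flips $z_i$;
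- $c_{j,y}$ adds 1 to $l$ if $z\oplus y$ violates clause $j$;
- $f$ flips $b$ if $l=0$.

These also permute the subsets $B\subseteq\Omega$, which we take as basis vectors. Let $v_b$ multiply $B$ by $-1$ if $(0,0,b)\in B$, and fix it otherwise. Let $u$ send $B$ to its symmetric difference with
$$\Omega_1=\{(z,0,1):z\in\{0,1\}^\nu\},$$
and let $J$ act as $-I$.

The relations (R1) already hold on $\Omega$. For (R2), note that $f$ sends $(0,0,0)$ to $(0,0,1)$, and that $c_{j,y}$ fixes both elements when $y$ satisfies clause $j$.

For (R3), any permutation that preserves $\Omega_1$ commutes with $u$. Each $x_i$ preserves $\Omega_1$. Since every $z$ violates between 1 and $m$ clauses, $C_0$ sends $(z,0,1)$ to an element with $l\ne0$, which $f$ fixes. Thus $\Phi_0$ fixes $\Omega_1$ pointwise. Finally, $u$ commutes with $v_0$ and anticommutes with $v_1$, because $\Omega_1$ contains $(0,0,1)$ but not $(0,0,0)$. All relations hold exactly, so the presentation is realizable.

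**Separation of the capacities.** Take $N=2^s$. By Th. 1 and Th. 2,
$$\begin{aligned}
\mathcal C_N&\ge2s-2M&&\text{if the formula is unsatisfiable},\\
\mathcal C_N&\le2s-\frac{s}{c_0M^4\alpha}+c_0M&&\text{if it is satisfiable}.
\end{aligned}$$
Since $\log(2+P_N)\le8Ms$, the tolerance (13) is at most $8aM^{a+1}s^{1-\epsilon}$. Both $M$ and $\alpha$ are polynomial in the size of the formula and do not depend on $s$. We can therefore choose a polynomially bounded integer $s$ with
$$\frac{s}{c_0M^4\alpha}>(c_0+2)M+16aM^{a+1}s^{1-\epsilon}.$$
The channel $(P_N,\Sigma_N)$ is then constructed in polynomial time, and one estimate of its capacity to within (13) decides satisfiability. ∎
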